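# A Parity Law for Parameter Drift in Deep Model Predictive Control on Periodic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep MPC adapts the output layer of a neural network by a normalized gradient law, and projects the weights onto a ball to prevent drift. We ask whether there is any drift to prevent when the data are noise free, periodic and persistently exciting. The answer depends on the parity of the number $n$ of $\tanh$ neurons in the last hidden layer. Fix the learning rate and the hidden layers, and sample a periodic reference $N$ times per period. Assume that the earlier layers map the reference to a simple closed curve, and that the scalar uncertainty is Lipschitz and not constant along the reference. For almost every choice of weights in the last hidden layer, the unprojected law driven along the reference behaves as follows when $N\to\infty$. If $n$ is even, the steady-state weights stay bounded and the residual disturbance is $O(1/N)$. If $n$ is odd, the weights grow linearly in $N$ and the residual tends to an explicit nonzero limit. A similar dichotomy holds in closed loop for large $N$, under a contraction assumption on the tracking controller. Even width and a small reconstruction error bring the weights near the ideal ones, whereas odd width activates the projection infinitely often.

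## 1 Introduction

A neural network inside a feedback loop almost never represents the uncertainty exactly. The remaining error can push the adapted weights far from their ideal values, which is known as *parameter drift*. The Deep MPC scheme of Mishra, Gasparino, Velasquez and Chowdhary [1] combines deep adaptive control [2] with tube based *model predictive control* (MPC) [3]. It guards against drift by projecting the output weights onto a ball. The radius of this ball sets both the control authority reserved for learning and the disturbance bound of the tube, so it matters whether the weights really travel to the boundary.

Drift is usually attributed to disturbances combined with poor excitation, and persistent excitation is the standard remedy; see [4, 5] and their references. Periodic references are a favourable case. They excite radial basis networks along the orbit [6], and periodic solutions of slowly adapted loops are well understood [7]. The update law of [1] is also a relaxed Kaczmarz iteration. On finitely many samples its iterates are bounded in any order [8, 9, 10], and its limit cycle approaches a weighted least squares solution as the learning rate tends to zero [11]. These results fix the data or make the adaptation slow. They do not describe what happens when the learning rate is fixed and the same motion is sampled more and more finely.

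Our goal is to settle that question. Finer sampling gives the learner more data and an easier one-step prediction, so one expects it to help. We show that, for almost every last hidden layer, it removes the residual disturbance when the width is even and fails to do so when the width is odd. The continuous limit that we use is a sweeping process in the sense of Moreau [12]. The drift of minimum-norm corrections around closed paths is known from pseudoinverse control of redundant manipulators [13, 14]. To our knowledge, the parity law, the exact limit of the residual and the closed-loop dichotomy are new.

The problem is set up in §2, and the parity law is stated in §3. A wing-rock example is solved in §4, and §5 concludes. The analysis of the network, the closed-loop theorem and all proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb T=\mathbb R/\mathbb Z$, and $\langle F,G\rangle=\int_0^1FG\,ds$. A prime denotes $d/ds$. The letter $C$ denotes constants independent of $t$ and $N$, which may change from line to line.

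## 2 Problem setup

Consider the single input system

$$x_{t+1}=f_N(x_t)+g_N(x_t)\big(u_t+h(x_t)\big),\tag{1}$$

where $N$ is the number of samples in one period of a repeated task, and

- **(1-a)** $x_t$ lies in a compact set $\mathcal X\subset\mathbb R^d$, the functions $f_N,g_N$ are known, $g_N$ does not vanish, and the unknown function $h:\mathcal X\to\mathbb R$ is Lipschitz;
- **(1-b)** the reference $\gamma:\mathbb T\to\mathcal X$ is Lipschitz, and $h\circ\gamma$ is not constant;
- **(1-c)** the input $y:\mathcal X\to\mathbb R^q$ of the last hidden layer is Lipschitz, and $y\circ\gamma$ is injective on $\mathbb T$.

The map $y$ collects the earlier layers, which may use any Lipschitz activation. For a shallow network, $y(x)=x$. The hidden layers are held fixed and produce the features

$$\phi(x)=\big(1,\ \tanh(w_1^\top y(x)+b_1),\ \dots,\ \tanh(w_n^\top y(x)+b_n)\big)^\top .\tag{2}$$

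As in [1], the control is $u_t=u_t^m-K_t^\top\phi(x_t)$, where $u_t^m$ is the MPC component. The MPC therefore sees the *residual disturbance*

$$\tilde u_t=h(x_t)-K_t^\top\phi(x_t),$$

which can be recovered from $x_{t+1}$. For a fixed learning rate $0<\theta<1$, the update law of [1] is

$$K_{t+1}=\operatorname{Proj}\Big(K_t+\frac{\theta\,\tilde u_t}{\|\phi(x_t)\|^2}\,\phi(x_t)\Big),\qquad \|K_0\|\le\bar W.\tag{3}$$

Here $\operatorname{Proj}$ is the projection onto the ball of radius $\bar W$ about the origin, and $\bar W=\infty$ means no projection. We write

$$h=W^{*\top}\phi+\varepsilon ,\tag{4}$$

where $W^*$ is any choice of ideal weights. The number $\bar\varepsilon$ bounds both the supremum of $|\varepsilon|$ and the Lipschitz constant of the reconstruction error $\varepsilon$.

## 3 Parity of the last hidden layer

Put $\nu=\phi/\|\phi\|$ and $\eta=h/\|\phi\|$. We abbreviate $\nu_t=\nu(x_t)$ and $\nu(s)=\nu(\gamma(s))$, and likewise for other functions of the state. While the projection is inactive, (3) reads

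$$K_{t+1}=K_t+\theta e_t\nu_t,\qquad e_t=\eta_t-\nu_t^\top K_t=\tilde u_t/\|\phi(x_t)\|.\tag{5}$$

Each step moves the weights toward the hyperplane $\{K:\nu_t^\top K=\eta_t\}$ along its normal. This suggests the following continuous counterpart.

**Definition 1.** A *lift* of a Lipschitz function $F:\mathbb T\to\mathbb R$ is a Lipschitz curve $v:[0,1]\to\mathbb R^{n+1}$ such that, for some scalar function $\mu_v$,

$$\nu(s)^\top v(s)=F(s)\ \text{ for all } s,\qquad v'(s)=\mu_v(s)\nu(s)\ \text{ almost everywhere.}$$

The lift is *periodic* if $v(1)=v(0)$. The space of periodic lifts of the zero function is denoted by $\mathcal V$.

Following the lifts of $\eta$ for one period defines an orientation preserving rigid motion of an $n$-dimensional hyperplane. In even dimension a typical motion of this kind has a fixed point. In odd dimension it is a screw motion, which advances by the same amount along its axis in every period. Two things must then be proved. The motions generated by networks must be typical in this sense, for any given reference and uncertainty. The discrete law must also be followed to weights of order $N$, where it no longer approximates a lift of $\eta$.

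**Theorem 1.** *Let (1-a)–(1-c) hold, and let $x_t=\gamma(t/N)$ and $\bar W=\infty$. For each $n\ge1$, the following holds for all $(w_i,b_i)_{i=1}^n$ outside a closed set of Lebesgue measure zero. The features are persistently exciting, that is, $\Gamma:=\int_0^1\nu\nu^\top ds\succ0$. For all large $N$, every solution of (3) converges to a unique $N$-periodic solution $K^N$, with residual $\tilde u^N$. Moreover:*

*(i) If $n$ is even, then*

$$\max_t\|K_t^N-W^*\|\le C\bar\varepsilon,\qquad \max_t|\tilde u_t^N|\le C\bar\varepsilon/N.$$

*Neither $C$ nor the exceptional set depends on $h$.*

*(ii) If $n$ is odd, then $\mathcal V$ is spanned by a curve $v$ with $\|v(s)\|=1$ and $\ell:=\langle\mu_v,\eta\rangle>0$. As $N\to\infty$,*

$$\frac{K^N_{\lfloor Ns\rfloor}}{N}\to\frac{2\theta}{2-\theta}\,\frac{\ell}{\langle\mu_v,\mu_v\rangle}\,v(s),\qquad 
\tilde u^N_{\lfloor Ns\rfloor}\to\frac{2}{2-\theta}\,\frac{\ell}{\langle\mu_v,\mu_v\rangle}\,\|\phi(s)\|\,\mu_v(s).$$

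*The first limit is uniform, and the second holds in $L^2(\mathbb T)$. In particular, the mean square residual has a positive limit.*

The advance $\ell$ is linear in $\varepsilon$ and does not involve $W^*$. Scaling down the reconstruction error therefore slows the drift but does not remove it.

Theorem 1 prescribes the motion of the state. In closed loop the residual also moves the state, and the projection is present. That case is treated in Theorem 2 of Appendix B.

## 4 Wing-rock example

Let $x=(\delta,p)$ consist of the roll angle and the roll rate, as in the experiment of [1]. Take the reference $\delta(s)=\delta_0\sin2\pi s$, $p(s)=\delta'(s)$ with $\delta_0>0$, and the damping-type uncertainty

$$h(x)=\beta\,\frac{p\operatorname{sech}^2\delta}{\sqrt{1+\tanh^2\delta}},\qquad\beta\neq0 .$$

Lemma 2 and Proposition 1 of Appendix A give the steady state of (5) along this reference for three nested networks.

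**No neuron.** For $\phi=1$ we have $\mathcal V=\{0\}$, so the residual is $O(1/N)$.

**One neuron.** Let $\phi=(1,\psi)$ with $\psi=\tanh\delta$. The curve $v=(\psi,-1)/\sqrt{1+\psi^2}$ spans $\mathcal V$, and $\mu_v=\psi'/(1+\psi^2)$. Hence $\eta=\beta\mu_v$, and

$$\frac{\|K^N_t\|}{N}\to\frac{2\theta|\beta|}{2-\theta},\qquad \tilde u^N_{\lfloor Ns\rfloor}\to\frac{2}{2-\theta}\,h(s).$$

For every $\theta\in(0,1)$, the limiting residual is larger than the uncertainty that the network was meant to cancel.

**Two neurons.** Let $\phi=(1,\tanh\delta,\tanh p)$. Now $\nu$ traces a simple closed curve in an open hemisphere of the unit sphere, and the lifts of zero are the parallel vector fields along it. By the Gauss–Bonnet theorem, one period rotates them through the enclosed area, which lies strictly between $0$ and $2\pi$. Thus $\mathcal V=\{0\}$, and the residual is again $O(1/N)$.

## 5 Conclusion

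On a finely sampled periodic task with fixed, generic hidden weights, the parity of the last hidden layer decides whether the output weights of Deep MPC drift. The drift needs neither noise nor a loss of excitation. Appending one generic neuron to a generic odd layer restores the bounds of the even case, with the same reconstruction error.

These results do not conflict with the guarantees of [1], which concern regulation. They are asymptotic in $N$, and the sampling rate at which the parities separate depends on the network and may be large for wide layers. We do not treat hidden layers that keep changing. We also leave open whether the order $\sqrt N$ in Theorem 2 is sharp.

# Appendix

## A Deep neural network

### A.1 Adaptation of the output layer

The results of this subsection hold for every Lipschitz feature map $\phi:\mathcal X\to\mathbb R^{n+1}$ with first entry $1$. Let $P$ be the orthogonal projection of $L^2(\mathbb T)$ onto $\{\mu_v:v\in\mathcal V\}$.

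**Lemma 1.**

*(i) Lifts of zero have constant norm, and $\dim\mathcal V\equiv n \pmod 2$.*

*(ii) A Lipschitz function $F$ has a periodic lift if and only if $PF=0$.*

*(iii) If $\Gamma\succ0$, then $v\mapsto\mu_v$ is injective on $\mathcal V$.*

The function $W^{*\top}\nu$ has the constant lift $W^*$. Hence $P\eta=P(\varepsilon/\|\phi\|)$.

Along any sequence of states, (5) gives the two identities

$$\nu_t^\top K_{t+1}=\eta_t-(1-\theta)e_t,\tag{6}$$

$$e_{t+1}=(1-\theta)e_t+(\eta_{t+1}-\eta_t)-(\nu_{t+1}-\nu_t)^\top K_{t+1}.\tag{7}$$

**Lemma 2.** *Let $\Gamma\succ0$ and $\kappa\ge0$. There are $N_0$ and $C$, independent of $h$, such that the following holds for every $N\ge N_0$ and every $N$-periodic sequence $x_t\in\mathcal X$ with $\|x_t-\gamma(t/N)\|\le\kappa/N$.*

*(i) The recursion (5) has a unique $N$-periodic solution, and it attracts every solution.*

*(ii) If $\mathcal V=\{0\}$, this solution satisfies $\|K_t-W^*\|\le C\bar\varepsilon$ and $|e_t|\le C\bar\varepsilon/N$.*

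The next result identifies the limit of the steady state without any genericity assumption.

**Proposition 1.** *Let $\Gamma\succ0$ and $x_t=\gamma(t/N)$. Let $v^*\in\mathcal V$ be determined by $\mu_{v^*}=\frac{2\theta}{2-\theta}P\eta$. As $N\to\infty$, the periodic solution of (5) satisfies*

$$\frac{K_{\lfloor Ns\rfloor}}N\to v^*(s)\ \text{ uniformly},\qquad e_{\lfloor Ns\rfloor}\to\frac2{2-\theta}(P\eta)(s)\ \text{ in }L^2(\mathbb T).$$

Thus fine sampling removes all of the normalized uncertainty except a finite-dimensional component, and it amplifies that component by $2/(2-\theta)$.

### A.2 Generic hidden weights

**Proposition 2.** *Let (1-a)–(1-c) hold, and let $\phi$ be given by (2). For all $(w_i,b_i)_{i=1}^n$ outside a closed null set, $\Gamma\succ0$ and:*

*(i) if $n$ is even, then $\mathcal V=\{0\}$;*

*(ii) if $n$ is odd, then $\dim\mathcal V=1$ and $P\eta\neq0$.*

*For even $n$, the null set does not depend on $h$.*

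## B Stability

We now let the residual act on the state. Only the following property of the tracking controller is used.

**Assumption 1.** There are $\kappa,\lambda>0$, independent of $N$ and $\bar W$, and $N$-periodic references $x_t^r\in\mathcal X$ with $\|x_t^r-\gamma(t/N)\|\le\kappa/N$. The closed-loop trajectory stays in $\mathcal X$ and, with $\xi_t=x_t-x_t^r$, satisfies

$$\|\xi_{t+1}\|\le\Big(1-\frac\lambda N\Big)\|\xi_t\|+\frac\kappa N|\tilde u_t|,\qquad \|x_{t+1}-x_t\|\le\frac\kappa N\big(1+|\tilde u_t|\big).\tag{8}$$

For example, let $f_N(x)=(I+A/N)x$ and $g_N=B/N$, which is the form of the wing-rock model. Let $(x_t^r,u_t^r)$ be a nominal trajectory. Suppose that $u_t^m=u_t^r+L_N\xi_t$, as for linear-quadratic MPC with inactive constraints, where $L_N\to L$ and $A+BL$ is Hurwitz. Then (8) holds for large $N$, in coordinates where $A+BL$ has a negative definite symmetric part.

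**Theorem 2.** *Let (1-a)–(1-c) and Assumption 1 hold. Let the hidden weights satisfy the conclusions of Proposition 2, and let $K_t$ follow (3).*

*(i) Let $n$ be even and $\|W^*\|<\bar W<\infty$. There are $\varepsilon_0>0$, $C$ and $N_0$, independent of $\varepsilon$ and of the initial condition, such that for $\bar\varepsilon\le\varepsilon_0$ and $N\ge N_0$,*

$$\limsup_{t\to\infty}\|K_t-W^*\|\le C\bar\varepsilon,\qquad\limsup_{t\to\infty}\big(|\tilde u_t|+\|\xi_t\|\big)\le\frac{C\bar\varepsilon}{N}.$$

*(ii) Let $n$ be odd, and put $c_0=\sqrt{\lambda_{\min}(\Gamma)/2}$. There are $c>0$ and $N_0$, independent of $\bar W\in(0,\infty]$ and of the initial condition, such that for $N\ge N_0$,*

$$\limsup_{t\to\infty}\|K_t\|\ge\min\{\bar W,c\sqrt N\},\qquad
\limsup_{t\to\infty}|\tilde u_t|\ge\frac{c_0\big(\min\{\bar W,c\sqrt N\}-\|W^*\|\big)-\bar\varepsilon}{N}.$$

*If $\bar W\le c\sqrt N$, the projection acts infinitely often.*

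For a fixed radius and large $N$, the residual of an even layer is therefore controlled by the reconstruction error. For an odd layer with small $\bar\varepsilon$, it is bounded below in terms of the slack $\bar W-\|W^*\|$ in the designer's weight bound. The constants $c$ and $N_0$ in (ii) depend on $h$.

## C Proofs

**Proof of Lemma 1.** Differentiating $\nu^\top v=F$ shows that a lift satisfies

$$v'=(F'-\nu'^\top v)\,\nu .\tag{9}$$

Conversely, (9) keeps $\nu^\top v-F$ constant. So each $v(0)$ with $\nu(0)^\top v(0)=F(0)$ starts exactly one lift.

(i) If $v_1,v_2$ are lifts of zero, then $(v_1^\top v_2)'=0$. Hence $R:v(0)\mapsto v(1)$ is an orthogonal map of the $n$-dimensional space $\nu(0)^\perp$. For orthonormal lifts $v_1,\dots,v_n$ of zero, the determinant of $(\nu,v_1,\dots,v_n)$ is continuous in $s$ and equals $\pm1$, so it is constant. Since $\nu(1)=\nu(0)$, we get $\det R=1$.

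The nonreal eigenvalues of $R$ come in conjugate pairs, and $\det R=1$ forces $-1$ to have even multiplicity. Therefore $\dim\mathcal V=\dim\ker(R-I)\equiv n\pmod 2$.

(ii) Let $k$ be a lift of $F$. Any other lift differs from $k$ by a lift of zero. A periodic lift thus exists exactly when $k(1)-k(0)$ lies in the range of $R-I$. This range is the orthogonal complement of $\ker(R-I)$ in $\nu(0)^\perp$. For $v\in\mathcal V$ we have $(v^\top k)'=\mu_vF$, so $v(0)^\top(k(1)-k(0))=\langle\mu_v,F\rangle$. The claim follows.

(iii) If $\mu_v=0$, then $v$ is a constant vector orthogonal to every $\nu(s)$, so $v=0$. ∎

**Proof of Lemma 2.** (i) We have $\frac1N\sum_{t=0}^{N-1}\nu_t\nu_t^\top=\Gamma+O(1/N)$, so the vectors $\nu_t$ span $\mathbb R^{n+1}$ for large $N$. The matrix $I-\theta\nu_t\nu_t^\top$ fixes the vectors orthogonal to $\nu_t$ and strictly shortens all others. The product of these matrices over one period therefore has norm less than one, and the period map is a contraction.

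(ii) By linearity we may take $W^*=0$ and $\bar\varepsilon=1$. Let $M=\max_t\|K_t\|$. Periodicity and (7) give

$$\max_t|e_t|\le C(1+M)/N,\tag{10}$$

so it suffices to bound $M$.

Suppose that $M\to\infty$ along a sequence of instances with $N\to\infty$. Let $v_N$ be the piecewise linear curve with $v_N(t/N)=K_t/M$. By (5) and (10), these curves are uniformly Lipschitz. Also $\nu^\top v_N\to0$ and $(I-\nu\nu^\top)v_N'\to0$ in $L^\infty$. Along a subsequence, $v_N$ converges uniformly to a periodic curve $v$ with $\max_s\|v(s)\|=1$, and $v_N'\to v'$ weakly in $L^2$. Then $\nu^\top v=0$ and $(I-\nu\nu^\top)v'=0$. So $v$ is a nonzero element of $\mathcal V$, a contradiction. ∎

**Proof of Proposition 1.** Throughout, $t=\lfloor Ns\rfloor$. Define

$$M_N=N+\max_j\|K_j\|,\qquad\sigma_N=N/M_N,\qquad E_N(s)=\sigma_Ne_t ,$$

and let $v_N$ be the piecewise linear curve with $v_N(j/N)=K_j/M_N$. As in (10), $E_N$ is uniformly bounded, and $v_N'(s)=\theta E_N(s)\nu_t$. Every subsequence therefore has a further subsequence along which $\sigma_N\to\sigma$ and $v_N\to\bar v$ uniformly. Then

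$$\sigma+\max_s\|\bar v(s)\|=1.\tag{11}$$

Moreover $\nu^\top\bar v=0$, because $\nu_t^\top K_t/M_N=(\eta_t-e_t)/M_N\to0$.

Extend the periodic solution to negative times, and iterate (7) backward:

$$E_N(s)=\sum_{j\ge0}(1-\theta)^j\Big[\frac{N(\eta_{t-j}-\eta_{t-j-1})}{M_N}-N(\nu_{t-j}-\nu_{t-j-1})^\top\frac{K_{t-j}}{M_N}\Big].$$

The brackets are uniformly bounded. If $\nu$ is differentiable at $s$, each bracket tends to $-\nu'(s)^\top\bar v(s)$. So $E_N\to-\nu'^\top\bar v/\theta$ boundedly and almost everywhere. Passing to the limit in $v_N'=\theta E_N\nu_t$ gives $\bar v'=-(\nu'^\top\bar v)\nu$. Thus

$$\bar v\in\mathcal V,\qquad\mu_{\bar v}=-\nu'^\top\bar v,\qquad E_N\to\mu_{\bar v}/\theta\ \text{ in }L^2 .\tag{12}$$

To identify $\bar v$, take $v\in\mathcal V$ and put $v_j=v(j/N)$. Since $v_j^\top\nu_j=0$,

$$v_{j+1}^\top K_{j+1}-v_j^\top K_j=(v_{j+1}-v_j)^\top K_{j+1}=\int_{j/N}^{(j+1)/N}\mu_v(s)\,\nu(s)^\top K_{j+1}\,ds .$$

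We sum over one period, use (6), and multiply by $\sigma_N$:

$$0=\int_0^1\mu_v(s)\Big[\sigma_N\eta_t-(1-\theta)E_N(s)+N\big(\nu(s)-\nu_t\big)^\top\frac{K_{t+1}}{M_N}\Big]ds .$$

Here $N(\nu(s)-\nu_t)-(Ns-t)\nu'(s)\to0$ boundedly and almost everywhere, and the sawtooth $Ns-t$ converges weakly to $1/2$. By (12), the limit of the last identity is

$$\sigma\langle\mu_v,\eta\rangle=\Big(\frac{1-\theta}\theta+\frac12\Big)\langle\mu_v,\mu_{\bar v}\rangle\qquad\text{for every }v\in\mathcal V .$$

This says that $\mu_{\bar v}=\sigma\frac{2\theta}{2-\theta}P\eta$. By Lemma 1(iii), $\bar v=\sigma v^*$, and (11) gives $\sigma=1/(1+\|v^*(0)\|)>0$. The limits do not depend on the subsequence. Dividing $v_N$ and $E_N$ by $\sigma_N$ proves both claims. ∎

**Proof of Proposition 2.** Let $\mathcal P$ be the space of pairs $(\alpha,k)$ such that $\alpha\in\mathbb R$ and $k$ is a periodic lift of $\alpha\eta$.

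*Step 1: reduction to one example.* The space $\mathcal P$ is isomorphic to the kernel of the linear map

$$(\alpha,k(0))\mapsto\big(\nu(0)^\top k(0)-\alpha\eta(0),\ k(1)-k(0)\big),$$

where $k$ solves (9) with $F=\alpha\eta$. Restricting to $\alpha=0$ gives $\mathcal V$, and this restriction does not involve $h$.

Near any real $(w,b)$, the coefficients of (9) extend holomorphically in $(w,b)$, with bounds uniform in $s$. By Picard iteration, the matrix of the map is real analytic in $(w,b)$. So is $\det\Gamma$. A real analytic function that is not identically zero vanishes only on a closed null set. Applying this to minors, it suffices to find one $(w,b)$ with $\Gamma\succ0$ such that $\mathcal V=\{0\}$ if $n$ is even, and $\dim\mathcal P\le1$ if $n$ is odd.

Indeed, for odd $n$, Lemma 1(i) gives $\dim\mathcal V\ge1$. Then $\dim\mathcal P\le1$ forces $\dim\mathcal V=1$ and $\mathcal P=\{0\}\times\mathcal V$. So $\eta$ has no periodic lift, and $P\eta\ne0$ by Lemma 1(ii).

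*Step 2: a nondegenerate skew form.* On Lipschitz functions on $\mathbb T$, the form $\omega(F,G)=\int_0^1FG'\,ds$ is skew-symmetric. Let $\mathcal E$ be the set of functions $s\mapsto\exp(a^\top y(\gamma(s)))$ with $a\in\mathbb R^q$. By (1-c) and the Stone–Weierstrass theorem, the span of $\mathcal E$ is dense in $C(\mathbb T)$. Hence every nonconstant Lipschitz $G$ has $\omega(\chi,G)\ne0$ for some $\chi\in\mathcal E$.

Suppose that $\omega$ is nondegenerate on a finite-dimensional space $S$. Let $\Pi$ be the projection along $S$ onto the $\omega$-orthogonal complement of $S$. Choose $\psi\in\mathcal E$ outside $S+\mathbb R1$. Then $\Pi\psi$ is nonconstant, so some $\chi\in\mathcal E$ satisfies $\omega(\Pi\chi,\Pi\psi)=\omega(\chi,\Pi\psi)\neq0$. Thus $\omega$ is nondegenerate on $S+\mathbb R\psi+\mathbb R\chi$, which has dimension $\dim S+2$.

For even $n$, start this construction from $S=\{0\}$. For odd $n$, start from $S=\operatorname{span}(h,\psi_1)$, where $\psi_1\in\mathcal E$ and $\omega(\psi_1,h)\ne0$; such a function exists by (1-b). We obtain functions $\psi_i=\exp(a_i^\top y\circ\gamma)$, $i=1,\dots,n$. The matrix of $\omega$ is nonsingular on the list $(\psi_1,\dots,\psi_n)$ when $n$ is even, and on the list $(h,\psi_1,\dots,\psi_n)$ when $n$ is odd. Since $\omega(\cdot,1)=0$, the functions $1,\psi_1,\dots,\psi_n$ are linearly independent in both cases.

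*Step 3: saturated neurons.* For $\tau>0$, choose $w_i=a_i/2$ and $b_i=\frac12\log(\tau/2)$. Along the reference, the $i$th neuron equals

$$-1+\tau\psi_i^\tau,\qquad\psi_i^\tau=\frac{\psi_i}{1+\tau\psi_i/2}.$$

As $\tau\to0$, we have $\psi_i^\tau\to\psi_i$ in the Lipschitz norm and $\|\phi\|^2\to n+1$ uniformly. In particular, $\Gamma\succ0$ for small $\tau$.

Let $(\tau\beta,k)\in\mathcal P$, and write $k=(k_0,\hat k)$, where $k_0$ is the bias weight. The constraint $\phi^\top k=\tau\beta h$ determines $k_0(0)$, so the vector $\zeta=(\beta,\hat k(0))$ determines the pair. Write $k'=\rho\phi$. Differentiating the constraint gives

$$\rho\,\|\phi\|^2=\tau\big(\beta h'-\hat k^\top(\psi^\tau)'\big).$$

If $\|\zeta\|=1$, Gronwall's inequality gives $\hat k(s)=\hat k(0)+O(\tau)$. Periodicity of $k_0$ gives $\int_0^1\rho\,ds=0$, and periodicity of $\hat k$ then gives $\int_0^1\rho\,\psi_i^\tau ds=0$. Divide this by $\tau$ and let $\tau\to0$. Every limit point $(\beta,\hat k)$ of such unit vectors $\zeta$ satisfies

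$$\beta\,\omega(\psi_i,h)-\sum_{j=1}^n\hat k_j\,\omega(\psi_i,\psi_j)=0,\qquad i=1,\dots,n.\tag{13}$$

For even $n$, (13) has no nonzero solution with $\beta=0$. Hence $\mathcal V=\{0\}$ for small $\tau$.

For odd $n$, (13) has rank $n$ by Step 2, so its solutions form a line. If $\dim\mathcal P\ge2$ along a sequence $\tau\to0$, we could choose the unit vectors $\zeta$ orthogonal to this line. A limit point would then lie on the line and be orthogonal to it, which is impossible. Hence $\dim\mathcal P\le1$ for small $\tau$. ∎

**Proof of Theorem 1.** Choose the hidden weights as in Proposition 2. Lemma 2(i) gives the attracting periodic solution. Since $\tilde u_t=\|\phi(x_t)\|e_t$, part (i) follows from Lemma 2(ii). For odd $n$, choose the unit element $v\in\mathcal V$ whose sign makes $\ell>0$. Then $P\eta=\ell\mu_v/\langle\mu_v,\mu_v\rangle$, and part (ii) follows from Proposition 1. ∎

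**Proof of Theorem 2.** The projection is nonexpansive and fixes $K_t$, so

$$\|K_{t+1}-K_t\|\le|e_t|.\tag{14}$$

(i) Assume $\bar\varepsilon\le1$. Subtract $W^*$ from all weights, so that $\eta=\varepsilon/\|\phi\|$. The projection ball now contains a fixed neighbourhood of $0$, and $\|K_t\|\le2\bar W$.

Let $K_t^\circ,e_t^\circ$ be the periodic solution of (5) along $x_t^r$. By Lemma 2, $\|K_t^\circ\|\le C\bar\varepsilon$ and $|e_t^\circ|\le C\bar\varepsilon/N$. For small $\varepsilon_0$, $K_t^\circ$ lies in the projection ball. Put $D_t=K_t-K_t^\circ$ and $z_t=e_t-e_t^\circ$.

The function $x\mapsto\eta(x)-\nu(x)^\top K_t^\circ$ has Lipschitz constant at most $C\bar\varepsilon$. Therefore

$$z_t=-\nu_t^\top D_t+r_t,\qquad|r_t|\le C\bar\varepsilon\|\xi_t\|,$$

and the usual estimate for normalized gradient laws [1, 5] gives

$$\|D_t+\theta z_t\nu_t\|^2\le\|D_t\|^2-\theta(1-\theta)z_t^2+\theta r_t^2.$$

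Subtracting the two updates and using nonexpansiveness, we also have

$$\|D_{t+1}\|\le\|D_t+\theta z_t\nu_t\|+|e_t^\circ|\,\|\nu_t-\nu(x_t^r)\|\le\|D_t+\theta z_t\nu_t\|+C\bar\varepsilon\|\xi_t\|/N .$$

Squaring and applying Young's inequality gives

$$\|D_{t+1}\|^2\le\|D_t\|^2-\theta(1-\theta)z_t^2+C\bar\varepsilon\big(\|\xi_t\|^2+\|D_t\|^2/N^2\big).$$

By (8) and the convexity of the square,

$$N\|\xi_{t+1}\|^2\le N\|\xi_t\|^2-\lambda\|\xi_t\|^2+C\big(z_t^2+\bar\varepsilon^2/N^2\big).$$

Let $V_t=\|D_t\|^2+a_0N\|\xi_t\|^2$. Choose first $a_0>0$ and then $\varepsilon_0$ small enough. For some $c_1>0$ we obtain

$$V_{t+1}\le V_t-c_1\big(z_t^2+\|\xi_t\|^2\big)+C\big(\bar\varepsilon V_t+\bar\varepsilon^2\big)/N^2.\tag{15}$$

Now fix $t$, let $J=\{t,\dots,t+N-1\}$, and put $S=\sum_{j\in J}(z_j^2+\|\xi_j\|^2)$. Then $\sum_{j\in J}|e_j|\le\sqrt{NS}+C\bar\varepsilon$. For $i,j\in J$, (14) gives

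$$|\nu(x_j^r)^\top K_i|\le|\eta_j-e_j|+C\|\xi_j\|+\|K_i-K_j\|\le C\big(\sqrt{NS}+\bar\varepsilon\big).$$

Since $\frac1N\sum_{j\in J}\nu(x_j^r)\nu(x_j^r)^\top\succeq\Gamma/2$ for large $N$, the same bound holds for $\|K_i\|$. Hence

$$V_i\le C(NS+\bar\varepsilon^2)\qquad\text{for all }i\in J.\tag{16}$$

Sum (15) over $J$, use (16), and decrease $\varepsilon_0$ if necessary. This gives, for some $c_2>0$,

$$V_{t+N}\le V_t-\frac{c_1}2S+\frac{C\bar\varepsilon^2}N\le\Big(1-\frac{c_2}N\Big)V_t+\frac{C\bar\varepsilon^2}N ,$$

where the second inequality uses (16) with $i=t$. Thus $\limsup V_t\le C\bar\varepsilon^2$, which proves the bound on the weights.

For small $\varepsilon_0$, the weights are eventually in the interior of the ball, so the projection is eventually inactive. Since $\tilde u_t$ is bounded, (7) and (8) then give

$$|e_{t+1}|\le(1-\theta)|e_t|+C\big(\bar\varepsilon+\|K_{t+1}\|\big)/N.$$

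Hence $\limsup|\tilde u_t|\le C\bar\varepsilon/N$, and (8) gives the same bound for $\|\xi_t\|$.

(ii) Let $M=c\sqrt N$, where $c\in(0,1]$ will be chosen below and $N\ge c^{-2}$. The constants $C$ in this part do not depend on $c$ or $\bar W$. Suppose that, for all large $t$, the projection is inactive and $\|K_t\|\le M$. By (7) and (8),

$$|e_{t+1}|\le(1-\theta)|e_t|+CM(1+|e_t|)/N.$$

For large $N$ we have $CM/N\le\theta/2$. Using (8) once more, for all large $t$,

$$|e_t|\le CM/N,\qquad\|x_t-\gamma(t/N)\|\le CM/N.\tag{17}$$

Let $v$ be the unit element of $\mathcal V$ with $\ell=\langle\mu_v,\eta\rangle>0$. Extend it periodically, and put $v_t=v(t/N)$. Then

$$v_{t+1}^\top K_{t+1}-v_t^\top K_t=\int_{t/N}^{(t+1)/N}\mu_v(s)\,\nu(s)^\top K_{t+1}\,ds+\theta e_t\,v_t^\top\nu_t .$$

Since $v_t$ is orthogonal to $\nu(\gamma(t/N))$, the last term is at most $CM^2/N^2$ in absolute value, by (17). On the interval of integration, (6) and (17) give $|\nu(s)^\top K_{t+1}-\eta(s)|\le CM^2/N$. Summing over one period yields

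$$v_t^\top(K_{t+N}-K_t)\ge\ell-CM^2/N=\ell-Cc^2 .$$

Choose $c$ so that $Cc^2\le\ell/2$. Then $v_t^\top K_{t+jN}\to\infty$ as $j\to\infty$, which contradicts the bound on the weights. So, infinitely often, the projection acts or $\|K_t\|>c\sqrt N$. This proves the bound on $\limsup\|K_t\|$ and the last assertion of the theorem.

It remains to bound the residual. Let $E=\limsup|e_t|$, and recall that $|\tilde u_t|\ge|e_t|$. If $E\ge N^{-1/2}$, the claimed bound holds because $c,c_0\le1$. Otherwise (8) gives $\limsup\|x_t-\gamma(t/N)\|\le CN^{-1/2}$. For large $N$ and all large $t$, it follows that

$$\frac1N\sum_{j=t}^{t+N-1}\nu_j\nu_j^\top\succeq c_0^2I .$$

For $t\le j<t+N$, (4) and (14) give $|\nu_j^\top(K_t-W^*)|\le\bar\varepsilon+\sum_{i=t}^j|e_i|$. Therefore

$$c_0\limsup_{t\to\infty}\|K_t-W^*\|\le\bar\varepsilon+NE .$$

Combining this with the bound on $\limsup\|K_t\|$ completes the proof. ∎
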